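# The Limits of Provably Sound Back-Ends for Quantified Wildcard Permissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate verification language CoreIVL declares a program valid if its angelic choices can be resolved without failure. Back-end verifiers have been proved sound for this semantics. We determine how close such back-ends can come to completeness on a fragment with quantified permissions. The fragment consists of loop-free programs with linear real arithmetic and value-free locations indexed by tuples of reals. Quantified wildcards may be exhaled but not inhaled.

Without exhaled wildcards, validity in this fragment is decidable. With one, there is a short program that is valid exactly when the continuum hypothesis holds. The validity of a second program is not determined even by cardinal arithmetic. Nevertheless, if ZFC is consistent, the programs of the fragment that ZFC proves valid form a decidable set, and one explicit family of heuristics verifies all of them. This yields a greatest provably sound back-end for the fragment.

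## 1 Introduction

A translational verifier encodes its input into an intermediate verification language (IVL) and passes the result to a back-end. For IVLs based on separation logic, the back-end must make choices, such as how much permission to give up for a *wildcard*, which requests an arbitrary positive amount. Dardinier, Sammler, Parthasarathy, Summers, and Müller [1] model these choices by angelic non-determinism in their language CoreIVL. They prove two Viper back-ends sound: each accepts only valid programs. We ask how far such theorems can be pushed.

***Question 1: Can a back-end be proved complete?*** Undecidable arithmetic is an obvious obstacle. The question is whether angelic choice adds an obstacle of its own when programs have no loops and their arithmetic is decidable.

***Question 2: Is there a best back-end?*** One of the back-ends in [1] halves a permission, and the other leaves the amount underspecified. Further heuristics could be added, each with a soundness proof. It is not clear that this process ends.

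***Prior work.*** CoreIVL uses semantic assertions to accommodate features such as Viper's quantified permissions [3]. Its semantics therefore covers quantified wildcards, although the symbolic execution formalized in [1] does not. Ling et al. [2] extend the framework to front-ends with different state models. Both works address soundness, and neither bounds what a sound back-end can accept.

***This work.*** We answer both questions for *linear programs* (§3.1). These use linear real arithmetic and locations indexed by tuples of reals. They have no loops, no heap values, and no inhaled quantified wildcards. The uncountable index set matters, and §5.3 explains how it arises from Viper's constructs.

We call a back-end *provably sound* if ZFC proves that it accepts only valid programs. This covers soundness proofs in Isabelle/HOL without additional axioms. All statements about unprovability assume that ZFC is consistent.

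***Contributions and outline.***

- We construct a terminating, provably sound back-end that accepts every linear program accepted by any provably sound back-end (Theorem 3 and Corollary 4).
- For each d ≥ 1, we give a linear program with one wildcard that is valid iff 2^ℵ₀ < ℵ_d (Theorem 8). Hence no provably sound back-end is provably complete.
- We give a linear program whose validity differs between two models of ZFC with the same cardinal arithmetic (Theorem 9).
- We show that our characterization of provable validity fails once a single multiplication is allowed (Theorem 10).

§2 explains the key ideas and §3 fixes the semantics. §4 constructs the back-end, and §5 presents the examples. §6 covers related work. The proofs have not been mechanized.

## 2 Key Ideas

### 2.1 A Program That Depends on the Continuum Hypothesis

The following program owns a family of cells and lends read access to all of them. It then receives some permission at the corners of a rectangle.

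```
inhale ∀x,y. acc(c[x,y], 1)
exhale ∀x,y. acc(c[x,y], _)
havoc x0, x1, y0, y1, t
inhale 0 < x1 - x0 < t  ∧  0 < y1 - y0 < t
inhale acc(c[x0,y0], t);  inhale acc(c[x0,y1], t)
inhale acc(c[x1,y0], t);  inhale acc(c[x1,y1], t)
exhale false
```

The wildcard is inside the quantifier, so the angel chooses a separate amount ε(x,y) > 0 for each cell. Permissions cannot exceed 1. Inhaling t at a corner therefore has a successor state only if t ≤ ε there.

Thus the last line is unreachable exactly when every rectangle has a corner at which ε is at most the longer side. Such a function ε exists iff the continuum hypothesis (CH) holds. By the equivalence of the two semantics in [1], CH is also equivalent to the existence of an axiomatic derivation for this program.

### 2.2 From a Failed Heuristic to a Model of Set Theory

Our heuristic removes much less than every nonzero affine combination, with small integer coefficients, of the values known at the wildcard.

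Suppose it fails at every precision. The failures then have a limit in which each tested amount is infinitesimal relative to everything the corresponding wildcard knew. Each such amount can be adjusted without changing that wildcard's knowledge. We use independent Cohen reals for these adjustments and obtain a model of set theory in which *every* angelic choice fails. So no other back-end can accept the program and be provably sound.

## 3 Semantics

### 3.1 Linear Programs

Fix d ≥ 1. We instantiate the state model Σ_IDF of [1] with locations c[y] for y ∈ ℝ^d, a single heap value, and real-valued variables. A stable state then amounts to a store and a *mask* π : ℝ^d → [0,1].

Terms e are built from variables and rational constants by addition, multiplication by rational constants, and conditionals. Conditions b are Boolean combinations of comparisons. A *linear program* is built by sequencing and conditionals from `skip`, `x := e`, `havoc x`, and the statements

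```
inhale b        inhale ∀y. acc(c[y], e)
exhale b        exhale ∀y. acc(c[y], e)        exhale ∀y. b ⇒ acc(c[y], _)
```

Under a quantifier, e and b may mention y. The assertions mean the following.

- A condition b requires that the store satisfy b and that the mask be zero.
- `∀y. acc(c[y], e)` requires the mask y ↦ max(e,0).
- The wildcard assertion requires a mask that is positive exactly where b holds.

Permissions to single cells are special cases. Inhaling a wildcard for a single cell is expressed by havocking a positive amount and inhaling it.

We recall the judgment ⟨C,ω⟩ → S of [1]. Inhaling A yields all stable sums of ω with a state in A. Its framing premise always holds here, because our assertions constrain only stores and masks. Exhaling A yields {ω′} for any one stable ω′ such that ω is the sum of ω′ and a state in A. Havoc yields all values. A sequence requires a derivation for its second part from every result of its first, and collects the results. A program is *valid* if it has a derivation from every stable state.

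### 3.2 Strategies

A *history* u lists the initial values of the program's variables, followed by the values havocked so far. A *strategy* σ assigns an amount σ_w(u,y) > 0 to each wildcard occurrence w, history u, and index y.

A *run* under σ chooses havoc values arbitrarily. At w, it removes σ_w(u,y) from each cell that satisfies the guard. The run *stops* if an inhaled condition is false or an inhale raises the mask above 1. It *fails* if an exhaled condition is false or an exhale lowers the mask below 0. A strategy is *safe* if no run from the zero mask fails.

Runs are *monotone*. Suppose that σ′ ≤ σ and that a run under σ′ fails from some initial mask. The run with the same choices under σ from the zero mask has the same stores and pointwise smaller masks. It cannot stop earlier, so it also fails.

**Lemma 1.** *A linear program is valid iff it has a safe strategy.*

*Proof.* We show by induction on C that the following are equivalent for every stable state ω and set Q:

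- some derivation ⟨C,ω⟩ → S has S ⊆ Q;
- under some strategy, no run from ω fails and all completed runs end in Q.

For atomic statements this restates the rules, since every assertion except a wildcard determines its mask. Conditionals are immediate. For C₁;C₂, apply the hypothesis for C₁ to the set of states from which C₂ has a derivation into Q. The strategies for C₂ can be combined because the history determines the intermediate state.

Now let Q contain all states. Strategies for different initial stores can be combined in the same way, and monotonicity covers nonzero initial masks. ∎

### 3.3 Patterns

Let D be at least d plus the maximal length of a history. We pad shorter tuples with zeros. A *gauge* is any function ε : ℝ^D → (0,1].

A *pattern* is a quantifier-free formula Φ(x₁,…,x_m,t₁,…,t_m) of linear real arithmetic that implies t_j > 0 for all j. Here m ≥ 1, each x_j ranges over ℝ^D, and all coefficients are rational. A gauge *hits* Φ if some solution satisfies t_j ≤ ε(x_j) for all j. Otherwise it *avoids* Φ.

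We also need a variant of Thomae's function:

θ(y) = min({1} ∪ {1/q : some coordinate of y is rational with reduced denominator q}).

It is positive and Borel, and its infimum on every nondegenerate line segment is 0. A strategy is *thin* if σ_w(u,y) ≤ θ(y) always holds.

**Lemma 2 (Normal form).** *From a linear program C, one can compute a pattern Φ and an integer k ≥ 1 such that:*

1. *If C is valid, some gauge avoids Φ.*
2. *If ε avoids Φ, the strategy σ_w(u,y) = ε(u,y)θ(y)/k is safe.*

*Proof.* Let k ≥ 1 bound the number of wildcard occurrences. Along a fixed path through C, if we ignore the bounds 0 and 1, the mask after each statement is

M(u,y) − Σ_{w∈J(u,y)} σ_w(u_w,y).  (∗)

Here M is a term, u_w is the prefix of the history known at w, and J(u,y) contains the wildcards passed so far whose guards held at y.

A strategy is unsafe iff, for some path ending in an exhale, there is a history u such that:

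- (i) the branch conditions and inhaled conditions hold;
- (ii) after each inhale, (∗) is at most 1 everywhere;
- (iii) the final exhale has a false condition or makes (∗) negative somewhere.

We need not require earlier exhales to succeed, since otherwise the run fails earlier.

*Removing the universal quantifier.* Let σ be thin, and consider (ii) for one inhale. The set T(u) = {y : M(u,y) > 1} is a union of at most s convex sets on which M is affine, where s is computable and independent of u.

If T(u) is infinite, it contains a nondegenerate segment on which M ≥ 1+η for some η > 0. Somewhere on that segment θ < η/k, so (ii) is false. If T(u) is finite, it has at most s points.

Hence (ii) says that there are y₁,…,y_s such that T(u) ⊆ {y₁,…,y_s} and (∗) is at most 1 at each of these points. The inclusion is a formula of linear real arithmetic, which has quantifier elimination.

*Isolating the strategy.* Split into cases on the sets J. The strategy now occurs only positively, in atoms e ≤ Σ and e < Σ, where Σ is a nonempty sum of amounts. Rewrite these atoms as ∃t>0. e ≤ t ≤ Σ and ∃t>0. e < t ≤ Σ.

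We obtain an existential formula F(σ) that expresses unsafety for every thin σ. Its matrix is a positive combination of linear constraints and atoms t ≤ Σ_{w∈J} σ_w(v_w).

Let F′(ε) result from replacing each such atom by ⋁_{w∈J} t ≤ ε(v_w). Put F′ into disjunctive normal form and name the arguments of its gauge atoms x_j and t_j. Give all disjuncts equally many gauge atoms by adding atoms 0 < t ≤ ε(x) in fresh variables. Eliminating the other variables yields a pattern Φ such that F′(ε) holds iff ε hits Φ.

For (1), take a safe strategy σ, which we may assume thin by monotonicity. Taking a minimum over the finitely many wildcards and history lengths gives a gauge with ε(v) ≤ σ_w(v) for all w and v. Then F′(ε) implies F(σ), so ε avoids Φ.

For (2), the stated strategy is thin, and Σ_{w∈J} σ_w(v_w) ≤ max_{w∈J} ε(v_w). So F(σ) implies F′(ε), which is false. ∎

If C exhales no wildcard, F is a sentence of linear real arithmetic. Validity is then decidable.

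## 4 The Greatest Provably Sound Back-End

For a tuple v of reals and n ≥ 1, define

γ_n(v) = (1/n) · min{ |ℓ(v)| : ℓ is affine with integer coefficients in [−n,n], and ℓ(v) ≠ 0 }.

The constant form 1 is allowed, so 0 < γ_n ≤ 1/n. This function is piecewise linear and unaffected by padding. Our heuristics are the strategies

σ^n_w(u,y) = γ_n(u,y) · θ(y).

They do not depend on the program.

**Theorem 3 (Provable validity).** *For a linear program C, the following are equivalent, and it is decidable whether they hold.*

1. *Some σ^n is safe.*
2. *Some Borel strategy is safe.*
3. *Adding ℵ_ω Cohen reals forces C to be valid.*

*If ZFC is consistent, they are also equivalent to:*

4. *ZFC proves that C is valid.*

**Corollary 4.** *There is a terminating, provably sound back-end for linear programs that, if ZFC is consistent, accepts every linear program accepted by any provably sound back-end.*

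To prove these results, we extract a finite certificate from the failure of all γ_n (§4.1). We then show that this certificate defeats every gauge in the Cohen extension (§4.2).

### 4.1 Obstructions

**Definition 5.** An *obstruction* for a pattern Φ consists of:

- a finite-dimensional ℚ-vector space E with a chain of subspaces E = E₀ ⊋ E₁ ⊋ … ⊋ E_r ⊋ E_{r+1} = 0;
- elements **1** ∈ E, x_j ∈ E^D, and t_j ∈ E for 1 ≤ j ≤ m;
- a finite set P ⊆ E∖{0} containing **1** and all t_j;
- linear maps λ₀,…,λ_r : E → ℚ.

An element of E_i∖E_{i+1} has *level* i. Let W_j be the span of **1** and the coordinates of x_j. We require:

- **(O1)** Every ℚ-linear h : E → ℝ that is positive on P and has h(**1**) = 1 maps (x₁,…,x_m,t₁,…,t_m) to a solution of Φ.
- **(O2)** If t_j has level i, then E_i ∩ W_j = 0. In particular, i ≥ 1.
- **(O3)** Each λ_i vanishes on E_{i+1} and is positive on the elements of P of level i. Moreover, λ₀(**1**) = 1, and λ_i(**1**) = 0 for i ≥ 1.

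An obstruction is a finite rational object. Its conditions are decidable, since (O1) is a sentence of linear real arithmetic.

**Lemma 6.** *If every γ_n hits Φ, then Φ has an obstruction.*

*Proof.* For each n, choose a solution with t_j ≤ γ_n(x_j) for all j. In a nonprincipal ultrapower of ℝ, these give a solution with the following property: for every integer affine form ℓ, either ℓ(x_j) = 0 or |ℓ(x_j)| ≥ n·t_j for all n.

Let E be the ℚ-span of 1 and the coordinates of this solution, with the inherited order. Put

G_j = {e ∈ E : |e| ≤ n·t_j for some n}.

This is the least convex subspace containing t_j, and the property above gives G_j ∩ W_j = 0. Convex subspaces are linearly ordered by inclusion. Take as the chain E, the distinct G_j, and 0. Then (O2) holds, and 1 has level 0.

Write the atoms of Φ as sign conditions on rational affine forms. Let P contain 1, all t_j, and the nonzero absolute values that these forms take at our solution. Any h as in (O1) preserves the signs of the forms, so (O1) holds.

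The elements of P of level i are positive and lie outside the convex subspace E_{i+1}. So no nontrivial nonnegative rational combination of them lies in E_{i+1}. By Gordan's theorem of the alternative, some rational functional on E_i/E_{i+1} is positive on all of them. For i = 0, normalize it at 1. For i ≥ 1, extend it to E with value 0 at 1, which is possible because 1 ∉ E_i. This gives (O3). ∎

### 4.2 Defeating Every Gauge

**Lemma 7.** *If a pattern Φ with m pairs (x_j,t_j) has an obstruction, then adding κ ≥ ℵ_m Cohen reals forces every gauge to hit Φ.*

*Proof.* *Coordinates.* Let N = dim E. Among the ℚ-linear maps h : E → ℝ, consider the real affine space X = {h : h(**1**) = 1} and the real vector spaces K_j = {h : h vanishes on W_j}. Choose a rational affine surjection A₀ : ℝ^N → X and rational linear surjections A_j : ℝ^N → K_j. For z = (z₀,…,z_m) ∈ (ℝ^N)^{m+1}, put

h_z = A₀z₀ + A₁z₁ + … + A_m z_m ∈ X,  Z_i = {z : h_z vanishes on E_{i+1}}.

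We use two facts.

- **(F1)** The point h_z(x_j) does not depend on z_j.
- **(F2)** If t_j has level i, forgetting z_j maps the affine space Z_{i−1} onto (ℝ^N)^m. This map is therefore open.

The first follows from the definition of K_j. For the second, (O2) implies that every functional on E_i is the restriction of an element of K_j. Given the other blocks, we can thus choose z_j so that h_z vanishes on E_i.

*The forcing.* A condition is a finite partial function from κ to nonempty open rational boxes in ℝ^N. Stronger conditions have larger domains and smaller boxes. This is a standard presentation of the forcing that adds κ Cohen reals, and its antichains are countable. Let ż_α name the generic point at coordinate α.

Suppose that a condition p forces ε̇ to be a gauge that avoids Φ. Choose α₀ < ω outside dom p. For 1 ≤ j ≤ m, let I_j = ω_j ∖ (ω_{j−1} ∪ dom p), which has size ℵ_j.

Each tuple (α₁,…,α_m) ∈ I₁×…×I_m gives a name ż = (ż_{α₀},…,ż_{α_m}). For each tuple and each j, choose a maximal antichain B_j below p whose members each force some positive rational lower bound on ε̇(h_ż(x_j)). By (F1), we can make B_j depend only on j and the α_l with l ≠ j.

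We now fix α_m, α_{m−1},…,α₁ in this order. When α_j is chosen, there are at most ℵ_{j−1} possibilities for α₁,…,α_{j−1}. The corresponding antichains B_j mention at most ℵ_{j−1} coordinates in total. Choose α_j ∈ I_j outside these. For the resulting tuple:

- **(F3)** No member of B_j mentions α_j.

*Constructing a hit.* For a condition q, let U_q = q(α₀)×…×q(α_m), where an undefined factor is ℝ^N. We construct successively stronger conditions q₀,…,q_r below p such that:

- (a) U_{q_i} meets Z_i;
- (b) for all z ∈ U_{q_i}, h_z is positive on the elements of P of level at most i;
- (c) q_i forces h_ż(t_j) ≤ ε̇(h_ż(x_j)) whenever t_j has level at most i.

For q₀, choose z with h_z = λ₀ and extend p by small boxes around z. Properties (a) and (b) follow from (O3), and (c) is vacuous.

Given q_{i−1}, start with q = q_{i−1} and treat the t_j of level i one at a time. We maintain that U_q meets Z_{i−1}. By (F2), we can shrink the boxes at the α_l with l ≠ j so that every point of their product extends to a point of U_q ∩ Z_{i−1}. The resulting condition is compatible with a member of B_j, and we intersect the two coordinatewise. By (F3), the box at α_j does not change, so the new product still meets Z_{i−1}. The new q forces ε̇(h_ż(x_j)) ≥ ρ_j for some rational ρ_j > 0.

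After treating all these j, pick z ∈ U_q ∩ Z_{i−1}. Since λ_i(**1**) = 0, we can move z₀ along a line to obtain z′ with h_{z′} = h_z + ηλ_i. On E_i, this map equals ηλ_i. For small η > 0, we thus have z′ ∈ U_q ∩ Z_i. Moreover, h_{z′} is positive on the elements of P of level i, and h_{z′}(t_j) < ρ_j for the t_j of level i. These inequalities are strict, so shrinking q to small boxes around z′ gives q_i.

Condition (O1) still holds in the extension, being a sentence of linear real arithmetic. By (b) and (c), q_r therefore forces ε̇ to hit Φ. This contradicts the choice of p. ∎

### 4.3 The Back-End

*Proof of Theorem 3.* Compute Φ and k by Lemma 2. By Lemma 6, one of two cases applies.

*Some γ_n avoids Φ.* This is a true sentence of linear real arithmetic, so ZFC proves it. Lemmas 1 and 2 are theorems of ZFC, so (4) holds, and hence (3). Since γ_{kn} ≤ γ_n/k, Lemma 2 and monotonicity give (1), and hence (2).

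*Φ has an obstruction.* ZFC verifies this finite object. By Lemmas 2 and 7, ZFC proves that C is invalid in the Cohen extension. So (3) fails, and (4) fails if ZFC is consistent.

Suppose that a Borel strategy σ were safe. Taking the minimum with θ, we may assume it thin. Its safety is then ¬F(σ), a Π¹₁ statement about a Borel code. By Mostowski absoluteness [15], the code defines a safe strategy in the extension, a contradiction. So (2) and (1) fail.

The two cases disagree on (3), so they are exclusive. To decide between them, search in parallel for an n such that γ_n avoids Φ and for an obstruction. ∎

*Proof of Corollary 4.* Run this search and accept if it finds n. Lemmas 1 and 2 prove this back-end sound. If another provably sound back-end accepts C, then ZFC verifies its accepting computation and so proves C valid. By Theorem 3, our back-end accepts C. ∎

***Summary.*** On linear programs, the heuristics σ^n already achieve everything that a provably sound use of angelic choice can achieve.

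## 5 Programs at the Limit

All programs in this section begin with

```
Lend  ≜  inhale ∀y. acc(c[y], 1);  exhale ∀y. acc(c[y], _)
```

This leaves the mask 1−ε, for an angelically chosen ε : ℝ^d → (0,1].

### 5.1 The Size of the Continuum

A *box* is a product {x₁⁰,x₁¹}×…×{x_d⁰,x_d¹} with x_i⁰ < x_i¹. Its elements are its *corners*, and the differences x_i¹−x_i⁰ are its *sides*.

The program Box_d executes `Lend` and havocs t and the 2d endpoints. It inhales 0 < x_i¹−x_i⁰ < t for each i, inhales the amount t at each corner, and exhales false. The program in §2.1 is Box₂.

**Theorem 8.** *For every d ≥ 1, Box_d is valid iff 2^ℵ₀ < ℵ_d. In particular, Box₂ is valid iff CH holds.*

*Proof.* Call ε *good* if every box has a corner at which ε is at most the longest side. A run reaches the last statement iff t exceeds all sides and is at most ε at all corners. So Box_d is valid iff there is a good ε on ℝ^d.

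*Small continuum.* We show by induction on d that X₁×…×X_d has a good function whenever each X_i ⊆ ℝ has size at most ℵ_{d−1}.

For d = 1, enumerate X₁ without repetition as y₀,y₁,…, and put ε(y_n) = min({1} ∪ {|y_n−y_l| : l < n}).

For d > 1, well-order the disjoint union of the X_i in type at most ω_{d−1}. Each a ∈ X_i has at most ℵ_{d−2} predecessors. By induction, choose a good function ε_a on the product, over l ≠ i, of the sets of predecessors of a in X_l. For a point y whose largest coordinate in the well-order is a, let ε(y) be the value of ε_a at the other coordinates.

Given a box, let a be the largest of its 2d endpoints. The corners that contain a form a (d−1)-dimensional box on which ε agrees with ε_a. One of them is the required corner.

*Large continuum.* Suppose that 2^ℵ₀ ≥ ℵ_d, and choose X_i ⊆ ℝ of size ℵ_i. We claim that for every χ : X₁×…×X_d → {1,2,…}, there are an n and a box with all sides below 1/n on which χ is constantly n.

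This is trivial for d = 0. For d > 0, each x ∈ X_d yields by induction a pair of a number n and a box in X₁×…×X_{d−1}. There are at most ℵ_{d−1} such pairs, so uncountably many x share one. Two of these x are less than 1/n apart, which proves the claim.

Given ε, apply the claim with χ(y) the least n such that 1/n ≤ ε(y). The resulting box shows that ε is not good. ∎

A provably sound back-end cannot accept Box₂, since ZFC would then prove CH. Nor can it be provably complete. ZFC would then prove CH equivalent to the arithmetical statement that the back-end accepts Box₂. But forcing can make CH true or false while preserving arithmetical statements.

### 5.2 Beyond Cardinal Arithmetic

One might hope to settle all linear programs by fixing the size of the continuum. The following program AP, with d = 1, shows that this can fail.

```
Lend;  havoc x, t;  inhale t > 0
inhale acc(c[x-t], t);  inhale acc(c[x], t);  inhale acc(c[x+t], t)
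exhale false
```

**Theorem 9.** *AP is valid under Martin's axiom and invalid after adding ℵ₃ Cohen reals. Hence, if ZFC is consistent, its validity is independent of ZFC together with "2^λ = max(ℵ₃,λ⁺) for all infinite λ".*

*Proof.* AP is valid iff, for some ε, every progression x−t, x, x+t with t > 0 has a term at which ε < t. This says that ε avoids a pattern with m = 3. Each γ_n has a positive lower bound on some interval, so it hits this pattern. Lemmas 6 and 7 give invalidity in the Cohen extension.

Now assume Martin's axiom. We first prove a separation claim. Let S ⊆ ℝ have size less than 2^ℵ₀, with each element carrying a rational label. Then there is a g : S → ℚ_{>0} such that min(g(u),g(v)) < |u−v| whenever u and v have different labels.

Consider the finite partial functions with this property, ordered by extension. Any point can be added to the domain by giving it a small enough value. For each such function p, choose disjoint rational intervals I_u ∋ u, for u ∈ dom p, such that min(p(u),p(v)) < dist(I_u,I_v) whenever the labels differ. Record the finite set of triples (I_u, label of u, p(u)).

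There are countably many records. The union of two functions with the same record again has the property, since the interval containing a point determines its label and value. So antichains are countable. Martin's axiom provides a filter whose union is defined on all of S, which proves the claim.

Let (a_α), for α < 2^ℵ₀, be a basis of ℝ over ℚ. Let S_α consist of the reals whose largest basis index with nonzero coefficient is α, labeled by that coefficient. Since |S_α| < 2^ℵ₀, the claim gives a function g_α on S_α. Write x^α for the result of deleting from x all components above α, and define

ε(x) = min({1} ∪ {g_α(x^α)/2 : a_α occurs in x}).

Given a progression, let α be the largest index that occurs in t. The three terms have equal coefficients above α and pairwise distinct coefficients at α. So two terms u and v have distinct nonzero coefficients at α. Then u^α and v^α are differently labeled elements of S_α, and |u^α−v^α| = |u−v| ≤ 2t. Hence min(ε(u),ε(v)) < t.

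Finally, start from a model of the generalized continuum hypothesis. Both the Cohen extension and the standard extension satisfying Martin's axiom with 2^ℵ₀ = ℵ₃ have the stated cardinal arithmetic [15]. ∎

### 5.3 Obtaining the Locations in Viper

Viper's usual array encoding represents c[y] by a field of `loc(y)`, for an injective function `loc`. With real-valued indices, this needs continuum many references.

Uncountably many locations are necessary for Theorem 8. If indices range over ℚ^d, states are coded by reals, and validity can be expressed by quantifying over reals alone. Forcing CH without adding reals then leaves validity unchanged.

Uncountably many *references* are not necessary. An abstract predicate R with real-valued permission arguments already provides a location R(y) for each y. Predicate permissions may exceed 1, so inhaling no longer acts as a test, but a magic wand can take its place. Use R(y) for c[y] in Box_d, and replace the inhale at each corner v by the following, where f is a fresh ordinary heap location:

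```
inhale acc(f);  exhale acc(f) --* (acc(f) * acc(R(v), 1-t));  inhale acc(f, _)
```

Under the usual semantics of wands, a footprint either contains part of f or contains the amount 1−t of R(v). The last inhale has no successor exactly when all of f was retained. So the angel can stop the run here iff ε(v) ≤ t. Otherwise the angel can continue by giving up only part of f.

Requiring such a corner for every t above the longest side is again the requirement that ε be good. Theorem 8 therefore holds for this variant, which uses only finitely many ordinary locations.

### 5.4 One Multiplication

Theorem 3 needs linearity. Consider the following program with d = 2.

```
Lend;  havoc x, y, t;  inhale t > 0
inhale acc(c[x,y], t);  inhale acc(c[x+t, y+t*t], t)
exhale false
```

**Theorem 10.** *ZFC proves this program valid, but it has no safe Borel strategy.*

*Proof.* Join two points of ℝ² if their difference is ±(t,t²) with t > 0, and call t the *width* of the edge. The program is valid iff, for some ε, every edge has an endpoint at which ε is below the width.

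The differences along edges are the points (s,s|s|) with s ≠ 0. A common neighbor of two points with difference (a,b) ≠ 0 thus gives a solution of s|s| − (s−a)|s−a| = b. There is none if a = 0. Otherwise, the derivative of the left side vanishes only at a/2, so there are at most two solutions.

Erdős and Hajnal [14] proved that a graph with no complete bipartite subgraph K_{2,ℵ₁} has a well-ordering in which each vertex has finitely many earlier neighbors. Choose ε(v) below the widths of the edges from v to its earlier neighbors. This proves validity.

If ε is Borel, some set {ε > 1/n} is comeager in a disc. For small t < 1/n, this set meets its own translate by (t,t²). That gives an edge on which the run fails. ∎

## 6 Related Work

***Permissions and completeness.*** The semantics we study is due to Dardinier et al. [1]. Removing a sufficiently small amount is the idea behind abstract read permissions [4, 5]. Theorem 3 identifies how small is sufficient on linear programs. Ling et al. [2] show that rational and real permissions can give different verdicts in the presence of wands. Our examples keep the permission model fixed and vary the model of set theory. Murali et al. [16] obtain completeness for other heap logics with respect to a first-order semantics.

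***Countable colorings.*** Characterizations of CH and of the ℵ_n by decompositions go back to Erdős and Kakutani [6] and Kuratowski [7]. The two inductions in Theorem 8 adapt this classical method. Fox [8] treats countable colorings that avoid solutions of linear equations. The closest result to Theorem 3 that we know is Schmerl's classification of the chromatic numbers of algebraic hypergraphs, which is effective given the size of the continuum [9].

Gauges behave differently from colorings. In ZFC, the reals have a countable coloring without monochromatic three-term progressions, whereas the gauge version is independent (Theorem 9). Conditions involving gauges have been connected to CH before, by Komjáth and Shelah [11].

***Forcing.*** Lemma 7 follows the tradition of Harrington's proof of the Halpern–Läuchli theorem. Lambie-Hanson and Zucker [10] develop that proof to find monochromatic somewhere dense grids in Cohen extensions. We must additionally keep the configuration near a prescribed chain of subspaces. Our choice of the α_j is Kuratowski's free-set argument. The partial order in Theorem 9 is a variant of the standard use of Martin's axiom to separate small sets of reals.

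***Independence in computer science.*** Finkel [13] gives automata with properties independent of ZFC, and Ben-David et al. [12] give a learning problem that depends on the size of the continuum. We know of no earlier such result for the correctness of a loop-free program over linear arithmetic.

## 7 Conclusion

With real-indexed locations, one quantified wildcard makes CoreIVL validity depend on set theory. Soundness theorems for back-ends that cover our fragment therefore cannot be complemented by completeness theorems. On linear programs, they can be extended exactly up to the decidable class of Theorem 3.

We have not bounded the complexity of this class, and our procedure does not distinguish refutable programs from independent ones. Heap values and inhaled quantified wildcards also remain to be treated.
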